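\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\WM}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ecl}{ecl}
\DeclareMathOperator{\edim}{edim}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Newt}{Newt}

\title{A Sharp Lower Bound for Exact Single-Population Reductions of Discrete-Time Replicator Dynamics}
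\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product embedding of Boll, Cassel, Albers, Petra and Schn\"orr turns the replicator dynamics of $n$ populations with $c$ strategies each into those of one population with $c^n$ strategies. It commutes with the geometric Euler scheme, also known as multiplicative weights. We prove that $c^n$ is optimal for this scheme in the following sense. Let the payoff be polynomial, and assume that the Jacobian determinant of the payoff differences is not identically zero. Then, for almost every initial state, at least $c^n$ strategies are needed by any single-population game with polynomial payoff that reproduces the orbit exactly and step by step, through a read-out composed of semialgebraic functions, exponentials and logarithms. The game and the read-out may be tailored to that one orbit. For polynomial read-outs, the bound extends to update rules composed of semialgebraic functions and exponentials, running at any speed. The proofs rest on the Ax--Schanuel theorem and on Newton polytopes. In continuous time the bound fails. There we prove a weaker bound, of order $\sqrt{nc^n}$, for reducing almost every $n$-player game to a matrix game with linear read-out.
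\end{abstract}

\noindent\textbf{Keywords:} Replicator Dynamics, Assignment Flows, Multiplicative Weights, Meta-Simplex, Ax--Schanuel Theorem

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Overview, Contribution}

Replicator dynamics describe how the frequencies of strategies change under selection \citep{HofbauerSigmund}. For $n$ interacting populations with $c$ strategies each, the state is a point in a product $\WM$ of $n$ simplices. Under the name \emph{assignment flows}, the same equations are used to label data on graphs, with one population per node \citep{Astroem}.

Extending \citet{Boll2021}, \citet{Boll2024} reduce such systems to a single population. Their map $T$ sends $W\in\WM$ to the product of its $n$ rows, which is a point of a \emph{meta-simplex} with $c^n$ vertices. This map is inverted by marginalization, keeps polynomial payoffs polynomial, and commutes with the lifting map $\exp_W$. Because of the last property, it applies both to the differential equation and to the \emph{geometric Euler scheme}
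\begin{equation}\label{eq:euler}
  W^{(t+1)}=\exp_{W^{(t)}}\big(hF(W^{(t)})\big),\qquad t=0,1,2,\dots
\end{equation}
with payoff $F$ and step size $h>0$. This is the basic integrator for assignment flows \citep{Zeilmann}. In learning theory it is called the multiplicative weights update \citep{Arora}.

The price of the reduction is its exponential size. Since $T$ serves all games and all initial states at once, one may hope to do better by adapting the reduction to the game, by allowing interactions of higher order, or by using nonlinear coordinates. We show that for \eqref{eq:euler} these devices typically do not save a single strategy. Assume that $F$ is polynomial and \emph{regular}, which means that the Jacobian determinant of the payoff differences is not identically zero. Then the following holds for every $h>0$ and almost every $W^{(0)}$.
\begin{itemize}
\item \emph{Polynomial payoff, elementary read-out.} Suppose that $W^{(t)}=\mu(p^{(t)})$ for infinitely many $t$. Here $p^{(t)}$ is an Euler orbit of one population with $N$ strategies and polynomial payoff, and $\mu$ is composed of semialgebraic functions, exponentials and logarithms. Then $N\ge c^n$ (Theorem~\ref{thm:main}).
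\item \emph{Explicit update rule, polynomial read-out.} If $\mu$ is polynomial, the single population may follow any rule composed of semialgebraic functions and exponentials, at any speed. With $N<c^n$ strategies it matches only finitely many iterates $W^{(t)}$, and we bound their number. If $N=c^n$ and $\mu$ is linear, then every matching state is $T(W^{(t)})$ up to relabeling, finitely many $t$ excepted (Theorem~\ref{thm:rigidity}).
\end{itemize}
In both statements, the single population and the read-out may be chosen with full knowledge of the orbit, and they may involve arbitrary real constants.

The results concern exact reproduction in discrete time. For the differential equation, $nc$ strategies suffice if the degree of the payoff may grow by one, so Theorem~\ref{thm:main} exhibits an exponential gap between the flow and its discretization. An exponential bound survives in continuous time for reductions of almost every $n$-player game to a matrix game with linear read-out (Proposition~\ref{prop:continuous}). That bound does not match the upper bound $c^n$.

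We are not aware of earlier lower bounds for reductions of \eqref{eq:euler}. The closest work, and the sources of our tools, are the following.
\begin{itemize}
\item The upper bound $c^n$ is immediate from Theorem~3.1 and Lemma~3.3 of \citet{Boll2024}, who do not discuss its optimality. \citet{Argasinski} represents several populations in continuous time on a much smaller simplex, using their relative sizes.
\item Quasi-monomial transformations embed polynomial differential equations into Lotka--Volterra systems with one variable per monomial \citep{BrenigGoriely}. \citet{Hernandez} extend this to maps whose logarithmic increments are sums of monomials. In that setting there are no normalizing denominators, which are the source of our bound.
\item We use the theorem of \citet{Ax} in the form given by \citet{Kirby}, who builds on \citet{Wilkie}. Predimensions and strong extensions are due to \citet{Hrushovski} and, for exponential fields, to \citet{Zilber}. \citet{Marcotte} apply Ax's theorem to self-attention networks. A recent preprint \citep{ATG} assumes a Schanuel inequality for real numbers in order to bound the memory needed for a nonlinear recurrence. Our results need no conjecture.
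\item Comparing poles is a classical method in the theory of integration in finite terms \citep{Rosenlicht}, and \citet{Fefferman} uses it to recover a sigmoid network from its output. Vertices of Minkowski sums are counted in the study of ReLU networks by \citet{Zhang}.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} recalls the dynamics, the meta-simplex and the transcendence result that we use. Section~\ref{sec:main} states the two main theorems. Section~\ref{sec:games} checks regularity for three standard classes of games. Section~\ref{sec:smaller} shows by examples that the assumptions are needed. Section~\ref{sec:continuous} treats continuous time, and Section~\ref{sec:conclusion} lists open questions. The proofs of the main theorems occupy Appendices~\ref{app:lemmata} and~\ref{app:proofs}.

\subsection{Basic Notation}
We fix $n\ge1$ and $c\ge2$, and we put $d=n(c-1)$ and $[k]=\{1,\dots,k\}$. The symbol $\diamond$ denotes the componentwise product, and exponentials of tuples are taken componentwise. For a tuple $x$ and a set $X$, we write $x\subset X$ if all entries of $x$ lie in $X$. Spans, dimensions and linear independence of \emph{real numbers} refer to the field $\Q$. The transcendence degree of a field extension is written $\td(L/K)$.

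\section{Preliminaries}\label{sec:prelim}

\subsection{Replicator Dynamics, Geometric Euler Scheme}

Let $\SM_c=\{p\in\R^c\colon p>0,\ \la\eins,p\ra=1\}$ and $\WM=\SM_c^n\subset\R^{n\times c}$. The replicator operator and the lifting map are
\begin{equation}
  R_p=\Diag(p)-pp^\top,\qquad \exp_p(v)=\frac{p\diamond e^{v}}{\la p,e^v\ra}.
\end{equation}
On $\WM$ both act row by row. A payoff $F\colon\WM\to\R^{n\times c}$ defines the replicator equation $\dot W_i=R_{W_i}F_i(W)$, $i\in[n]$, and its discretization \eqref{eq:euler}.

We use two systems of $d$ coordinates on $\WM$, both indexed by $(i,j)\in[n]\times[c-1]$. The \emph{$m$-coordinates} are the entries $W_{ij}$. The \emph{$e$-coordinates} are $\theta_{ij}=\log(W_{ij}/W_{ic})$. With the convention $\theta_{ic}=0$, they are related by
\begin{equation}\label{eq:Z}
  W_{ij}=\frac{e^{\theta_{ij}}}{Z_i},\qquad Z_i=\sum_{j\in[c]}e^{\theta_{ij}}.
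\end{equation}
Let $f$ be the tuple of the $d$ \emph{payoff differences} $f_{ij}=F_{ij}-F_{ic}$, $j<c$, regarded as functions of the $m$-coordinates. Then \eqref{eq:euler} reads
\begin{equation}\label{eq:euler-theta}
  \theta^{(t+1)}=\theta^{(t)}+hf(W^{(t)}).
\end{equation}

For a single population with $N$ strategies and payoff $G\colon\SM_N\to\R^N$, we absorb the step size into $G$ and consider
\begin{equation}\label{eq:single}
  p^{(t+1)}=\exp_{p^{(t)}}\big(G(p^{(t)})\big).
\end{equation}
In terms of $\psi_\alpha=\log(p_\alpha/p_N)$, $\alpha\in[N]$, this becomes
\begin{equation}\label{eq:single-psi}
  \psi^{(t+1)}_\alpha=\psi^{(t)}_\alpha+G_\alpha(p^{(t)})-G_N(p^{(t)}),\qquad
  p_\alpha=\frac{e^{\psi_\alpha}}{D},\qquad D=\sum_{\alpha\in[N]}e^{\psi_\alpha}.
\end{equation}

\subsection{The Meta-Simplex}

For $\gamma\in[c]^n$ let
\begin{equation}
  T(W)_\gamma=\prod_{i\in[n]}W_{i\gamma_i},\qquad
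  (QV)_\gamma=\sum_{i\in[n]}V_{i\gamma_i},\qquad
  (Mp)_{ij}=\sum_{\gamma\colon\gamma_i=j}p_\gamma .
\end{equation}
\citet[Theorem~3.1, Lemma~3.3, Theorem~3.5]{Boll2024} prove that
\begin{equation}\label{eq:boll}
  MT(W)=W,\qquad T\big(\exp_W(V)\big)=\exp_{T(W)}(QV),\qquad dT|_W[R_WV]=R_{T(W)}QV
\end{equation}
for all $W\in\WM$ and $V\in\R^{n\times c}$.

\begin{proposition}[\textbf{Embedded Euler Scheme}]\label{prop:upper}
If $W^{(t)}$ solves \eqref{eq:euler}, then $p^{(t)}=T(W^{(t)})$ solves \eqref{eq:single} with $N=c^n$ and $G=h\,Q\circ F\circ M$, and $W^{(t)}=Mp^{(t)}$.
\end{proposition}
\begin{proof}
Apply the first two identities in \eqref{eq:boll} with $V=hF(W^{(t)})$.
\end{proof}

\subsection{The Ax--Schanuel Inequality}

An exponential polynomial over $\Sigma\subseteq\R$ is an expression built from variables, integers and elements of $\Sigma$ by ring operations and $\exp$. The \emph{exponential algebraic closure} $\ecl(\Sigma)$ consists of the coordinates of those real solutions of square systems of such expressions at which the Jacobian is nonsingular. These solutions are isolated, so $\ecl(\Sigma)$ is countable if $\Sigma$ is.

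\begin{theorem}[Theorems 1.1, 1.2 and Lemma 3.3 in \citealp{Kirby}]\label{thm:ax}
The operator $\ecl$ is a pregeometry on $\R$, and its closed sets are subfields closed under $\exp$. Let $\edim$ be its dimension function. For every closed set $C$ and every finite tuple $x$ of real numbers,
\begin{equation}\label{eq:ax}
  \td\big(C(x,e^x)/C\big)-\dim\big((C+\spn x)/C\big)\ \ge\ \edim(x/C).
\end{equation}
\end{theorem}

We need two properties of $\edim(x/C)$. It does not decrease when entries are added to $x$. It equals the length of $x$ if and only if no entry $x_k$ lies in $\ecl(C\cup\{x_1,\dots,x_{k-1}\})$.

\section{Minimality of the Meta-Simplex}\label{sec:main}

We first specify the games, the initial states and the read-outs.

\begin{definition}[\textbf{Regular Payoff, Generic State}]\label{def:regular}
A polynomial payoff $F$ is \emph{regular} if the determinant of the $d\times d$ Jacobian of $f$ is not the zero polynomial. Given $F$ and $h$, let $C$ be the exponential algebraic closure of the coefficients of $hf$. A state with $e$-coordinates $\theta$ is \emph{generic} if $\edim(\theta/C)=d$.
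\end{definition}

Lebesgue-almost every state is generic (Lemma~\ref{lem:generic}). The coefficients of $F$ and the step size need not be generic in any sense. They may be rational, for example.

\begin{definition}[\textbf{Elementary Map}]\label{def:elementary}
A map $\mu$ from a subset of $\R^N$ to $\R^{n\times c}$ is \emph{elementary} if it is computed by a fixed finite list of instructions. Each instruction applies $\exp$, $\log$ or a semialgebraic function with real coefficients to inputs or to earlier results.
\end{definition}

This class contains marginalization, all rational maps, monomials with real exponents, maps that are linear in $e$-coordinates, and any fixed number of steps of \eqref{eq:euler} with polynomial $F$. It is closed under composition.

\begin{theorem}[\textbf{Minimality Theorem}]\label{thm:main}
Let $F$ be a regular polynomial payoff, let $h>0$, and let $W^{(t)}$ be the orbit of a generic state under \eqref{eq:euler}. Let $p^{(t)}\in\SM_N$ be an orbit of \eqref{eq:single} with polynomial payoff $G$, and let $\mu$ be an elementary map. If
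\begin{equation}
  \mu(p^{(t)})=W^{(t)}\qquad\text{for infinitely many }t,
\end{equation}
then $N\ge c^n$. More generally, let $k\in\N$ and suppose that for infinitely many $t$ there is $r\le kt$ with $\mu(p^{(r)})=W^{(t)}$. Then $N\ge c^{\lceil n/k\rceil}$.
\end{theorem}
\begin{proof}
Section~\ref{proof:main}.
\end{proof}

Together with Proposition~\ref{prop:upper}, this shows that the least $N$ for a step-by-step reduction of this kind is exactly $c^n$. In particular, the bound applies to every map $\WM\to\SM_N$ that carries \eqref{eq:euler} to \eqref{eq:single} with polynomial $G$ and has an elementary left inverse. The map itself need not be continuous.

The proof can be summarized as follows. Along a generic orbit, the numbers $e^{\theta^{(t)}_{ij}}$ behave like independent variables, and the finitely many real constants in $G$, $p^{(0)}$ and $\mu$ can spoil this only for finitely many $t$. Each step of \eqref{eq:euler-theta} adds a rational function of these variables with $n$ new denominators $Z_1,\dots,Z_n$. Each step of \eqref{eq:single-psi} has a single denominator $D$. An elementary read-out can account for only a bounded number of steps, so some $D$ has to share factors with $n$ of the $Z_i$. Such a Laurent polynomial has at least $c^n$ terms, whereas $D$ has at most $N$.

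If the read-out is polynomial, as marginalization is, we can drop nearly all assumptions on the dynamics of the single population.

\begin{definition}[\textbf{Explicit State}]
For a finite set $\Sigma\subset\R$, let $\EE(\Sigma)$ be the smallest subfield of $\R$ that contains $\Sigma$, is closed under $\exp$, and contains every real number that is algebraic over it. A state $p\in\SM_N$ is \emph{$\Sigma$-explicit} if $\log(p_\alpha/p_N)\in\EE(\Sigma)$ for all $\alpha\in[N]$.
\end{definition}

Consider any update rule that computes $\psi^{(t+1)}$ from $\psi^{(0)},\dots,\psi^{(t)}$ by semialgebraic functions and exponentials. If $\psi^{(0)}$ and all coefficients lie in $\Q(\Sigma)$, then all iterates are $\Sigma$-explicit (see the proof of Lemma~\ref{lem:readout}). This covers rational and piecewise polynomial payoffs, payoffs given by sigmoid networks, explicit Runge--Kutta schemes in $e$-coordinates, and momentum terms.

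\begin{theorem}[\textbf{Rigidity Theorem}]\label{thm:rigidity}
Let $F$ be a regular polynomial payoff, let $h>0$, and let $W^{(t)}$ be the orbit of a generic state under \eqref{eq:euler}. Let $\Sigma\subset\R$ be finite, and let $\mu\colon\R^N\to\R^{n\times c}$ be a polynomial map with coefficients in $\Q(\Sigma)$. Then the following holds for all but at most $|\Sigma|\,(N+d)$ indices $t\ge1$.
\begin{itemize}
\item[(a)] If $N<c^n$, then no $\Sigma$-explicit state $p\in\SM_N$ satisfies $\mu(p)=W^{(t)}$.
\item[(b)] If $N=c^n$ and $\mu$ is linear, then every $\Sigma$-explicit state $p\in\SM_N$ with $\mu(p)=W^{(t)}$ equals $T(W^{(t)})$ up to a permutation of its entries.
\end{itemize}
\end{theorem}
\begin{proof}
Section~\ref{proof:rigidity}.
\end{proof}

The theorem makes no reference to the time at which the single population reaches $p$, so slowing it down does not help. For a matrix game with linear read-out we may take $|\Sigma|\le N(N+nc+1)$. With fewer than $c^n$ strategies, an entire orbit of such a game therefore reproduces at most $N(N+nc+1)(N+d)$ of the iterates $W^{(1)},W^{(2)},\dots$. Part~(b) singles out the product distribution without appeal to the metric or to entropy.

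\section{Regular Multi-Population Games}\label{sec:games}

For a linear payoff, the Jacobian of $f$ is a constant matrix, and regularity means that this matrix is invertible. Let $E\in\R^{c\times(c-1)}$ have the columns $e_j-e_c$, $j<c$. Then $f_i=E^\top F_i$, and $E$ is the derivative of $W_i$ with respect to its $m$-coordinates. This yields Table~\ref{tab:regular} for the three classes discussed by \citet[Section~4]{Boll2024}: S-flows \citep{Savarino}, evolutionary games on networks (EGN) \citep{Madeo}, and the multi-games of \citet{Hashimoto} restricted to product states.

\begin{table}[ht]
\centering
\caption{Three classes of linear payoffs and their regularity.}\label{tab:regular}
\begin{tabular}{@{}llll@{}}
\toprule
 & Payoff $F_i(W)$ & Jacobian of $f$ & Regular if and only if\\
\midrule
S-Flow & $\sum_l\Omega_{il}W_l$ & $\Omega\otimes E^\top E$ & $\Omega$ is invertible\\
EGN & $\sum_l\Omega_{il}BW_l$ & $\Omega\otimes E^\top BE$ & $\Omega$ and $E^\top BE$ are invertible\\
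Multi-Game & $A^{(i)}W_i$ & $\bigoplus_iE^\top A^{(i)}E$ & all $E^\top A^{(i)}E$ are invertible\\
\bottomrule
\end{tabular}
\end{table}

In the last row the populations do not interact at all, and the bound $c^n$ still holds. Sparsity of the interaction graph is thus no remedy.

For a concrete instance, take the dimensions of the labeling example in \citet[Section~6]{Boll2024}: $256\times256$ pixels, $c=47$ labels and $3\times3$ neighborhoods. With unit weights and neighborhoods truncated at the border, $\Omega=J\otimes J$, where $J$ is the $256\times256$ tridiagonal matrix of ones. Its eigenvalues $1+2\cos(k\pi/257)$, $k\in[256]$, are nonzero because $3$ does not divide $257$. For every $B$ with $E^\top BE$ invertible, the least number of strategies in a step-by-step reduction as in Theorem~\ref{thm:main} is therefore $47^{65536}$.

\section{Reductions of Smaller Size}\label{sec:smaller}

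Some assumption on $F$ and on $W^{(0)}$ is needed. If $F=0$, every orbit is constant and one strategy suffices. If $\Omega$ has row sums one and all rows of $W^{(0)}$ are equal, then the S-flow keeps them equal and $c$ strategies suffice. The restrictions on $G$ and $\mu$ cannot be dropped either.

\begin{proposition}[\textbf{Small Reductions}]\label{prop:small}
Let $F$ be polynomial and let $W^{(t)}$ be any orbit of \eqref{eq:euler}. An orbit of \eqref{eq:single} with $\mu(p^{(t)})=W^{(t)}$ for all $t$ exists in each of the following cases.
\begin{itemize}
\item[(a)] $N=d+1$, with $G$ and $\mu$ rational.
\item[(b)] $N=nc$, with $G$ elementary and $\mu$ linear.
\item[(c)] $N=2$, with $G$ constant and $\mu$ real-analytic.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Index the first $d$ strategies by $[n]\times[c-1]$ and put $\psi=(\theta,0)$. For $j<c$ let $\mu(p)_{ij}=p_{ij}/(p_N+\sum_{l<c}p_{il})$, and let $G=(hf\circ\mu,0)$. Then \eqref{eq:single-psi} coincides with \eqref{eq:euler-theta}.

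(b) Put $p=W/n$, $\mu(p)=np$ and
\[
  G_{ij}(p)=hF_{ij}(np)-\log\sum_{l\in[c]}np_{il}\,e^{hF_{il}(np)}.
\]
Then $p^{(t)}\diamond e^{G(p^{(t)})}=W^{(t+1)}/n$.

(c) Take $G=(1,0)$ and $\psi^{(0)}=0$, so that $\psi_1^{(t)}=t$. By classical interpolation there are entire functions $\phi_{ij}$, real on $\R$, with $\phi_{ij}(t)=\theta^{(t)}_{ij}$ for $t=0,1,\dots$. Let $\mu(p)$ be the state with $e$-coordinates $\phi(\psi_1)$.
\end{proof}

Table~\ref{tab:summary} collects the results. By (a), Theorem~\ref{thm:main} does not extend to rational payoffs, and Theorem~\ref{thm:rigidity} does not extend to rational read-outs. By (b), logarithms cannot be admitted in explicit update rules.

\begin{table}[ht]
\centering
\caption{Strategies needed to reproduce, step by step, a generic orbit of a regular polynomial payoff.}\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Payoff $G$ & Read-out $\mu$ & Least $N$ & Source\\
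\midrule
polynomial & elementary & $c^n$ & Theorem~\ref{thm:main}\\
semialgebraic functions and $\exp$ & polynomial & $c^n$ & Theorem~\ref{thm:rigidity}\\
rational & rational & $\le d+1$ & Proposition~\ref{prop:small}(a)\\
elementary & linear & $\le nc$ & Proposition~\ref{prop:small}(b)\\
constant & real-analytic & $\le2$ & Proposition~\ref{prop:small}(c)\\
\bottomrule
\end{tabular}
\end{table}

\section{Continuous Time}\label{sec:continuous}

Divide the payoff in Proposition~\ref{prop:small}(b) by $h$ and let $h\to0$ at a state $p=W/n$. The logarithm disappears, and the limit is the polynomial
\begin{equation}
  G_{ij}(p)=F_{ij}(np)-\la np_i,F_i(np)\ra .
\end{equation}
If $W(t)$ solves the replicator equation, then $p=W/n$ solves $\dot p=R_pG(p)$. This is in the spirit of \citet{Argasinski}, with equal population sizes. So the analogue of Theorem~\ref{thm:main} for the flow is false.

If the single population has to play a \emph{matrix game}, a parameter count still gives an exponential bound. An $n$-player game in normal form, $n\ge2$, has payoff differences
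\begin{equation}\label{eq:normal-form}
  f_{ij}(W)=\sum_{\gamma\in[c]^{[n]\setminus\{i\}}}b_{ij\gamma}\prod_{l\ne i}W_{l\gamma_l}
\end{equation}
with $dc^{n-1}$ free coefficients. We may take $F_{ic}=0$. Then $F(W)=A\,T(W)$ for a linear map $A$. By \eqref{eq:boll}, $T$ carries the flow to that of the matrix game $QA$ with $c^n$ strategies.

\begin{proposition}[\textbf{Lower Bound for Flows}]\label{prop:continuous}
For almost every pair $(b,W(0))$, the solution $W(t)$ of the replicator equation for \eqref{eq:normal-form} has the following property. If $\dot p=R_pBp$ on $\SM_N$, the map $\mu$ is linear, and $\mu(p(t))=W(t)$ for all $t$ near $0$, then
\begin{equation}
  N\ \ge\ \sqrt{dc^{n-1}}-\tfrac12(d+1).
\end{equation}
\end{proposition}
\begin{proof}
Let $L$ be the field generated by the entries of $B$, of $p(0)$, and of the $d$ rows of $\mu$ that give the $m$-coordinates. Then $\td(L/\Q)\le N^2+(d+1)N$. All derivatives of $p$ at $t=0$ lie in $L$. Hence so do those of $W$ and of $f_{ij}(W)=\dot W_{ij}/W_{ij}-\dot W_{ic}/W_{ic}$.

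Differentiate \eqref{eq:normal-form} up to $c^{n-1}-1$ times at $t=0$. For each $(i,j)$ this gives a square linear system over $L$ for $(b_{ij\gamma})_\gamma$. Its determinant is the Wronskian of the functions $\prod_{l\ne i}W_{l\gamma_l}(t)$ at $0$, which is a polynomial in $(b,W(0))$. To see that this polynomial is nonzero, take $b_{lj\gamma}=\omega_{lj}$ with linearly independent numbers $\omega_{lj}$. The payoffs are then constant, and the functions are positive multiples of distinct exponentials $e^{\lambda t}$ over a common denominator. Their Wronskian does not vanish.

So for almost every $(b,W(0))$ all these determinants are nonzero and the $b_{ij\gamma}$ are algebraically independent. Then $b\subset L$, which gives $dc^{n-1}\le N^2+(d+1)N\le\big(N+\tfrac12(d+1)\big)^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the geometric Euler scheme, the embedding of \citet{Boll2024} has the least possible size among exact step-by-step reductions with polynomial payoff and elementary read-out. This holds separately for every regular polynomial game and almost every orbit. The cause is that a single normalizing sum has to do the work of $n$ of them.

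Three questions remain open. First, in continuous time we have not closed the gap between Proposition~\ref{prop:continuous} and the upper bound $c^n$. Second, if the single population may take $k>1$ steps per step of \eqref{eq:euler}, we prove the bound $c^n$ for polynomial read-outs, but only $c^{\lceil n/k\rceil}$ for elementary ones. Third, our arguments are algebraic and say nothing about approximate reproduction, where the trade-off between $N$, the accuracy and the time horizon is unknown to us.

\appendix

\section{Additional Lemmata}\label{app:lemmata}

Throughout the appendices, $F$ is a regular polynomial payoff, $C$ is the countable field of Definition~\ref{def:regular}, and $W^{(0)}$ is generic. Replacing $F$ by $hF$, we assume $h=1$. When a state $W$ is treated as a tuple of numbers, we mean its $d$ $m$-coordinates. By \eqref{eq:Z}, $\Q(W)=\Q(e^\theta)$.

\subsection{Generic Orbits}

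\begin{lemma}\label{lem:generic}
Almost every state is generic.
\end{lemma}
\begin{proof}
Number the $e$-coordinates as $\theta_1,\dots,\theta_d$. The non-generic states form the union over $k\in[d]$ of the sets $\{\theta\colon\theta_k\in\ecl(C\cup\{\theta_1,\dots,\theta_{k-1}\})\}$. The $k$-th set is a countable union of projections of locally closed sets, one for each system of exponential polynomials over $C$. It is therefore $\sigma$-compact. It meets every line in the $k$-th coordinate direction in a countable set, so it is null by Fubini's theorem.
\end{proof}

By a \emph{space} we mean a $\Q$-linear subspace $X\subseteq\R$ with $C\subseteq X$ and $\dim X/C<\infty$. Put
\begin{equation}
  K(X)=C(X,e^X),\qquad \delta(X)=\td\big(K(X)/C\big)-\dim X/C .
\end{equation}
If a tuple $x$ spans $X$ modulo $C$, then $K(X)$ is algebraic over $C(x,e^x)$. Hence $\delta(X)$ is the left side of \eqref{eq:ax}, and
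\begin{equation}\label{eq:delta}
  \delta(X)\ge0\quad\text{for all }X,\qquad \delta(X)\ge d\quad\text{if }\theta^{(0)}\subset X.
\end{equation}
A space $X$ is \emph{strong} if $\delta(Y)\ge\delta(X)$ for all spaces $Y\supseteq X$. Every space is contained in a strong one, because $\delta$ attains a minimum on the spaces containing it.

Consider a chain of spaces $X=X_0\subseteq\dots\subseteq X_r=Y$ with $X_l=X_{l-1}+\Q x_l$. We call $Y$
\begin{itemize}
\item an \emph{exponential extension} of $X$ if each $x_l$ is algebraic over $K(X_{l-1})$,
\item an \emph{elementary extension} of $X$ if, for each $l$, one of $x_l$ and $e^{x_l}$ is algebraic over $K(X_{l-1})$.
\end{itemize}
Both notions are transitive. If $X'\supseteq X$ is a space, then $X'+Y$ is an extension of $X'$ of the same kind. In particular, the sum of two exponential extensions of $X$ is again one.

Finally, let $X\subseteq Y$ be spaces and let $K\subseteq\R$ be a field containing $C$ and $e^X$. We call $Y$ \emph{free over $(X,K)$} if elements of $Y$ that are linearly independent modulo $X$ always have exponentials that are algebraically independent over $K$. This is equivalent to $\td(K(e^Y)/K)=\dim Y/X$.

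\begin{lemma}\label{lem:extension}
Let $Y$ be an elementary extension of a space $X$.
\begin{itemize}
\item[(a)] If $X$ is strong, then $\delta(Y)=\delta(X)$ and $Y$ is strong.
\item[(b)] If $Y$ is an exponential extension, then $K(Y)$ is algebraic over $K(X)(e^Y)$. If moreover $X$ is strong, then $Y$ is free over $(X,K(X))$.
\end{itemize}
\end{lemma}
\begin{proof}
A step with $X_l\ne X_{l-1}$ raises the dimension by one and the transcendence degree by at most one. So $\delta(Y)\le\delta(X)$, which gives (a). The first claim in (b) follows by induction along the chain. If $X$ is strong, that claim and (a) give
\[
  \td\big(K(X)(e^Y)/K(X)\big)=\td\big(K(Y)/K(X)\big)=\dim Y/X .\qedhere
\]
\end{proof}

Let $\Theta_t=C+\spn(\theta^{(0)},\dots,\theta^{(t)})$. By \eqref{eq:euler-theta} we have $\theta^{(t+1)}\subset K(\Theta_t)$. So every $\Theta_t$ is an exponential extension of $\Theta_0$.

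\begin{lemma}[\textbf{Orbit Lemma}]\label{lem:orbit}
We have $\delta(\Theta_0)=d$. The numbers $\theta^{(t)}_{ij}$ with $t\ge0$, $i\in[n]$, $j<c$ are linearly independent modulo $C$. Each tuple $W^{(t)}$ is algebraically independent over $C$ and algebraic over $C(f(W^{(t)}))$.
\end{lemma}
\begin{proof}
Since $\ecl$-closed sets are fields, $\theta^{(0)}$ is linearly independent modulo $C$. By \eqref{eq:delta}, the $2d$ numbers $\theta^{(0)},e^{\theta^{(0)}}$ are then algebraically independent over $C$. Hence $\delta(\Theta_0)=d$, and $\Theta_0$ is strong, again by \eqref{eq:delta}.

We show by induction on $t$ that $(\theta^{(0)},W^{(0)},\dots,W^{(t)})$ is algebraically independent over $C$. The case $t=0$ was just proved. Assume the claim for $t$. By regularity and the Jacobian criterion, the components of $f$ are algebraically independent polynomials. So for $s\le t$ the field $C(f(W^{(s)}))$ has transcendence degree $d$ over $C$, and $W^{(s)}$ is algebraic over it. Consequently $(\theta^{(0)},f(W^{(0)}),\dots,f(W^{(t)}))$ is algebraically independent over $C$. By \eqref{eq:euler-theta}, the tuple $(\theta^{(0)},\dots,\theta^{(t+1)})$ is then linearly independent modulo $C$. By Lemma~\ref{lem:extension}(b), the tuple $(e^{\theta^{(1)}},\dots,e^{\theta^{(t+1)}})$ is algebraically independent over $K(\Theta_0)$. This is the claim for $t+1$. The remaining assertions were obtained along the way.
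\end{proof}

\begin{lemma}[\textbf{History Lemma}]\label{lem:history}
If a strong space $Y$ contains $\theta^{(0)}$ and $\theta^{(t)}$, then $\Theta_t\subseteq Y$.
\end{lemma}
\begin{proof}
The spaces $Y_s=Y+\Theta_s$, $0\le s\le t$, are exponential extensions of $Y_0=Y$. So they all have the same value of $\delta$. Suppose that $Y_t\ne Y$, and let $s\in[t]$ be the largest index with $Y_s\ne Y_{s-1}$. Since $\theta^{(t)}\subset Y$, we have $s<t$, and hence $\theta^{(s+1)}\subset Y_{s+1}=Y_s$. Moreover $Y_s\subseteq K(Y_{s-1})$, because $\theta^{(s)}\subset K(\Theta_{s-1})$. Therefore
\[
  f(W^{(s)})=\theta^{(s+1)}-\theta^{(s)}\subset K(Y_{s-1}).
\]
By Lemma~\ref{lem:orbit}, $W^{(s)}$ and thus $e^{\theta^{(s)}}$ are algebraic over $K(Y_{s-1})$. So $K(Y_s)$ is algebraic over $K(Y_{s-1})$, and $\delta(Y_s)<\delta(Y_{s-1})$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:readout}
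For every elementary map $\mu$ there are a finite set $\Sigma_\mu\subset\R$ and an integer $m$ with the following property. Let $X\supseteq\Sigma_\mu$ be a space, let $p\subset K(X)$, and assume $\mu(p)\in\WM$. Then the $e$-coordinates of $\mu(p)$ lie in an elementary extension $Y$ of $X$ with $\dim Y/X\le m$.
\end{lemma}
\begin{proof}
Suppose that the graph of a function $g$ is a Boolean combination of sign conditions on polynomials with coefficients in a field $K$. Then $g(x)$ is algebraic over $K(x)$. Otherwise each of these polynomials, with $x$ substituted, would vanish identically or be nonzero at $g(x)$. All numbers near $g(x)$ would then be values of $g$ at $x$.

Let $\Sigma_\mu$ consist of the coefficients in such descriptions of the semialgebraic instructions. Run the instructions on $p$, enlarging $X$ so that all numbers computed so far are algebraic over the field of the current space. A semialgebraic instruction requires no change. For an instruction $e^x$ we adjoin $x$, and for an instruction $\log y$ we adjoin $\log y$. At the end we adjoin the $d$ logarithms that form the $e$-coordinates of $\mu(p)$. So we may take for $m$ the number of instructions plus $d$.
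\end{proof}

\subsection{Newton Polytopes}

\begin{lemma}[\textbf{Vertex Lemma}]\label{lem:vertex}
Let $\Delta_1,\dots,\Delta_q$ be simplices with $c$ vertices each, whose direction spaces are linearly independent. Let $P$ be a polytope that has a positive multiple of each $\Delta_i$ as a Minkowski summand. Then $P$ has at least $c^q$ vertices.

For $\gamma\in[c]^q$, let $U_\gamma$ be the set of linear functionals whose unique maximizer on $\Delta_i$ is its $\gamma_i$-th vertex, for all $i$. If $P$ has exactly $c^q$ vertices, they can be labeled $v_\gamma$ so that every functional in the closure of $U_\gamma$ attains its maximum on $P$ at $v_\gamma$.
\end{lemma}
\begin{proof}
Each $U_\gamma$ is open, and it is nonempty by independence. The functionals with a unique maximizer on $P$ are dense. So the set $V_\gamma$ of vertices of $P$ that are the unique maximizer of some $\ell\in U_\gamma$ is nonempty.

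Suppose that $\ell\in U_\gamma$ and $\ell'\in U_\beta$ have the same unique maximizer on $P$. Then so does every functional on the segment from $\ell$ to $\ell'$. The maximizing face of a Minkowski sum is the sum of the maximizing faces. Hence all these functionals have a unique maximizer on each $\Delta_i$. This maximizer is locally constant along the segment, so $\gamma=\beta$. Thus the sets $V_\gamma$ are disjoint, which gives the bound. In the case of equality each $V_\gamma$ is a single vertex $v_\gamma$, and the last claim follows by continuity.
\end{proof}

Let $Y$ be free over $(X,K)$, and write $\bar y$ for the class of $y\in Y$ in $Y/X$. For a finitely generated subgroup $\Gamma\subseteq Y/X$, consider the ring
\begin{equation}\label{eq:ring}
  \A=K\big[\,e^y\colon y\in Y,\ \bar y\in\Gamma\,\big]\subseteq\R .
\end{equation}
The group $\Gamma$ is torsion-free, so it has a basis $\bar y_1,\dots,\bar y_r$. By freeness, $\A$ is the ring of Laurent polynomials over $K$ in the independent variables $e^{y_1},\dots,e^{y_r}$. Each $e^y$ with $\bar y\in\Gamma$ is a monomial with exponent $\bar y$ and a positive coefficient in $e^X\subseteq K$. In particular, $\A$ has unique factorization, and its units are the nonzero monomials. For a prime $\pi\in\A$, let $v_\pi$ be the associated valuation on the field of fractions.

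For $a\in\A\setminus\{0\}$, let $\supp a\subseteq\Gamma$ be the set of its exponents, and let $\Newt a\subseteq\Gamma\otimes\R$ be their convex hull. We use two standard facts. First, $\Newt(ab)=\Newt a+\Newt b$. Second, a Minkowski summand of a simplex is a point or a translate of a positive multiple of that simplex \citep[Section~15.1]{Gruenbaum}.

In the next two lemmata, $W$ is an iterate $W^{(t)}$ whose $e$-coordinates $\theta$ lie in $Y$, are linearly independent modulo $X$, and have their classes in $\Gamma$. Then $Z_i\in\A$, and $\Delta_i=\Newt Z_i$ is the simplex with vertices $\bar\theta_{i1},\dots,\bar\theta_{ic}$. These simplices have independent direction spaces. In particular, the $Z_i$ are pairwise coprime.

\begin{lemma}[\textbf{Pole Lemma}]\label{lem:pole}
For each $i\in[n]$ there are a prime factor $\pi$ of $Z_i$ and a component $g$ of $f$ such that $v_\pi(g(W))<0$. The polytope $\Newt\pi$ is a translate of a positive multiple of $\Delta_i$.
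\end{lemma}
\begin{proof}
By regularity, some component $g$ of $f$ depends on the $m$-coordinates of population $i$. Let $\nu_l$ be the degree of $g$ in the $m$-coordinates of population $l$, so that $\nu_i\ge1$. Let $g_0$ be the sum of the terms of $g$ of degree exactly $\nu_i$ in population $i$. By \eqref{eq:Z}, the numbers
\[
  a=g(W)\prod_{l\in[n]}Z_l^{\nu_l},\qquad a_0=g_0(W)\prod_{l\in[n]}Z_l^{\nu_l}
\]
are polynomials in $e^\theta$ over $C$, and $Z_i$ divides $a-a_0$. We have $a_0\ne0$ by Lemma~\ref{lem:orbit}. Moreover, $a_0$ is homogeneous of degree $\nu_i$ in the variables $e^{\theta_{ij}}$, $j<c$.

Choose a linear functional with value $1$ on $\bar\theta_{ij}$ for $j<c$, and with value $0$ on $\bar\theta_{lj}$ for $l\ne i$. It is constant on $\Newt a_0$, but not on $\Delta_i$. So $Z_i$ does not divide $a_0$ in $\A$, and hence it does not divide $a$. Therefore some prime $\pi$ satisfies $v_\pi(Z_i)>v_\pi(a)\ge0$. This gives
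\[
  v_\pi(g(W))=v_\pi(a)-\sum_l\nu_l\,v_\pi(Z_l)<0 .
\]
Finally, $\Newt\pi$ is a summand of $\Delta_i$, and it is not a point because $\pi$ is not a unit.
\end{proof}

\begin{lemma}[\textbf{Product Lemma}]\label{lem:product}
Let $p\in\SM_N$ have coordinates $\psi\subset Y$ with classes in $\Gamma$. Let $\mu$ be a polynomial map with coefficients in $K$ such that $\mu(p)=W$. Then $N\ge c^n$. If $N=c^n$ and $\mu$ is linear, then $p$ equals $T(W)$ up to a permutation.
\end{lemma}
\begin{proof}
The terms of $D=\sum_\alpha e^{\psi_\alpha}$ have positive coefficients, so $\supp D=\{\bar\psi_1,\dots,\bar\psi_N\}$. Put $P=\Newt D$. Let $\nu\ge1$ be at least the degree of $\mu$. Then $D^\nu/Z_i=D^\nu\mu(p)_{ic}\in\A$. So each $\Delta_i$ is a summand of $\nu P$, and Lemma~\ref{lem:vertex} gives $N\ge c^n$.

Now let $N=c^n$ and let $\mu$ be linear. Then the $\bar\psi_\alpha$ are distinct, and they are the vertices $v_\gamma$ of Lemma~\ref{lem:vertex}. Put $H_i=D/Z_i\in\A$, so that $P=\Newt H_i+\Delta_i$. Evaluating a functional in $U_\gamma$ with a unique maximizer on $P$ shows that $v_\gamma-\bar\theta_{i\gamma_i}$ is a vertex of $\Newt H_i$. Furthermore, $H_ie^{\theta_{ij}}=D\mu(p)_{ij}$ is a $K$-linear combination of the $e^{\psi_\alpha}$. Thus
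\begin{equation}\label{eq:supports}
  v_\gamma-\bar\theta_{i\gamma_i}\in\supp H_i,\qquad \supp H_i+\bar\theta_{ij}\subseteq\supp D\qquad\text{for all }\gamma\in[c]^n,\ i\in[n],\ j\in[c].
\end{equation}
Fix $\gamma$, $i$ and $j$. By \eqref{eq:supports}, there is $\beta\in[c]^n$ with
\begin{equation}\label{eq:neighbor}
  v_\beta=(v_\gamma-\bar\theta_{i\gamma_i})+\bar\theta_{ij}.
\end{equation}
We determine $\beta$. A functional in $U_\beta$ is maximal on $P$ at $v_\beta$. By \eqref{eq:neighbor} it is maximal on $\Delta_i$ at $\bar\theta_{ij}$, so $\beta_i=j$. Next, choose a functional $\ell$ that vanishes on $\Delta_i$ and has the unique maximizer $\bar\theta_{l\gamma_l}$ on $\Delta_l$ for all $l\ne i$. It lies in the closure of $U_\gamma$, so $\ell(v_\beta)=\ell(v_\gamma)=\max_P\ell$. Since $v_\beta\in\Newt H_l+\bar\theta_{l\beta_l}$ by \eqref{eq:supports}, the vertex $\bar\theta_{l\beta_l}$ maximizes $\ell$ on $\Delta_l$. Hence $\beta_l=\gamma_l$ for $l\ne i$.

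So \eqref{eq:neighbor} shows that $v_\gamma-\sum_i\bar\theta_{i\gamma_i}$ does not depend on $\gamma$. That is, $P$ is a translate of $\Delta_1+\dots+\Delta_n$. As the $Z_i$ are pairwise coprime, $D=H\prod_iZ_i$ for some $H\in\A$. Then $\Newt H$ is a point, so $H$ is a monomial. Comparing terms, the numbers $e^{\psi_\alpha}$ are the numbers $H\prod_ie^{\theta_{i\gamma_i}}$ in some order. Division by $D$ gives the claim.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
We prove the general statement. The first one is the case $k=1$. Put $q=\lceil n/k\rceil$, and let $\Sigma_\mu$ and $m$ be as in Lemma~\ref{lem:readout}.

\emph{Step 1: absorbing the constants.} Choose a strong space $X'$ that contains $\theta^{(0)}$, $\psi^{(0)}$, $\Sigma_\mu$ and the coefficients of $G$. Since $\dim X'/C<\infty$, there is $t_0$ with $X'\cap\Theta_t\subseteq\Theta_{t_0}$ for all $t$. The space $X=X'+\Theta_{t_0}$ is an exponential extension of $X'$, so it is strong. For $t\ge t_0$ we have $X\cap\Theta_t=(X'\cap\Theta_t)+\Theta_{t_0}=\Theta_{t_0}$. By Lemma~\ref{lem:orbit},
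\begin{equation}\label{eq:independent}
  \text{the numbers }\theta^{(s)}_{ij}\text{ with }s>t_0,\ i\in[n],\ j<c\text{ are linearly independent modulo }X.
\end{equation}
By hypothesis, we can fix $t$ with
\begin{equation}\label{eq:t-large}
  t>n(t_0+m+1)
\end{equation}
such that $W^{(t)}$ is the image under $\mu$ of one of $p^{(0)},\dots,p^{(kt)}$.

\emph{Step 2: comparing the two orbits.} By \eqref{eq:single-psi}, the space $\Psi=X+\spn(\psi^{(0)},\dots,\psi^{(kt)})$ is an exponential extension of $X$. By Lemma~\ref{lem:readout}, $\theta^{(t)}$ lies in an elementary extension $Y'$ of $\Psi$ with $\dim Y'/\Psi\le m$. The space $Y'$ is strong by Lemma~\ref{lem:extension}(a), so Lemma~\ref{lem:history} gives $\Theta_t\subseteq Y'$. Hence $Y=\Psi+\Theta_t$ satisfies
\begin{equation}\label{eq:codim}
  \dim Y/\Psi\le m .
\end{equation}

\emph{Step 3: the poles.} The space $Y$ is an exponential extension of $X$. By Lemma~\ref{lem:extension}(b), it is free over $(X,K(X))$. Let $\A$ be the ring \eqref{eq:ring} with $K=K(X)$, where $\Gamma$ is generated by the classes of $\theta^{(0)},\dots,\theta^{(t)}$ and $\psi^{(0)},\dots,\psi^{(kt)}$. Let $Z_i^{(s)}\in\A$ and $D^{(r)}\in\A$ be the normalizing sums of $W^{(s)}$ and $p^{(r)}$. We have $\psi^{(0)}\subset X\subseteq K$, and $G$ is a polynomial with coefficients in $K$. So \eqref{eq:single-psi} yields
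\begin{equation}\label{eq:Psi-poles}
  \Psi\subseteq\A\big[\,1/D^{(0)},\dots,1/D^{(kt-1)}\,\big].
\end{equation}

For $t_0<s<t$ and $i\in[n]$, Lemma~\ref{lem:pole} provides a prime factor $\pi_{is}$ of $Z_i^{(s)}$ and an entry $y_{is}$ of $f(W^{(s)})$ with $v_{\pi_{is}}(y_{is})<0$. We have $y_{is}\in Y$, because $f(W^{(s)})=\theta^{(s+1)}-\theta^{(s)}$. By \eqref{eq:independent}, the simplices $\Newt Z_i^{(s)}$ have independent direction spaces, jointly over all these pairs $(i,s)$. Since $\Newt\pi_{is}$ is homothetic to $\Newt Z_i^{(s)}$, the prime $\pi_{is}$ divides no $Z_l^{(s')}$ with $t_0<s'<t$ and $s'\ne s$. Consequently
\begin{equation}\label{eq:other-times}
  v_{\pi_{is}}(y_{ls'})\ge0\qquad\text{for all }l\in[n]\text{ and }s'\ne s .
\end{equation}

Call an index $s$ with $t_0<s<t$ \emph{missed} if, for some $i=i(s)$, the prime $\pi_{is}$ divides none of $D^{(0)},\dots,D^{(kt-1)}$. We claim that at most $m$ indices are missed. Otherwise, by \eqref{eq:codim}, a nontrivial rational combination $y=\sum_s\lambda_sy_{i(s)s}$ over the missed indices lies in $\Psi$. Pick $s$ with $\lambda_s\ne0$ and put $\pi=\pi_{i(s)s}$. By \eqref{eq:other-times}, exactly one term of the sum has negative valuation at $\pi$, so $v_\pi(y)<0$. But \eqref{eq:Psi-poles} gives $v_\pi(y)\ge0$. This proves the claim.

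\emph{Step 4: counting.} By the claim and \eqref{eq:t-large}, the number of pairs $(i,s)$ for which $\pi_{is}$ divides one of the $kt$ sums $D^{(0)},\dots,D^{(kt-1)}$ is at least
\[
  n(t-t_0-1-m)>(n-1)t\ge(q-1)kt .
\]
So some $D^{(r)}$ is divisible by $\pi_{is}$ for $q$ distinct pairs $(i,s)$. The Newton polytopes of these primes are simplices with $c$ vertices and independent direction spaces, and each of them is a summand of $\Newt D^{(r)}$. By Lemma~\ref{lem:vertex}, $\Newt D^{(r)}$ has at least $c^q$ vertices. Since $D^{(r)}$ is a sum of $N$ monomials, $N\ge c^q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigidity}}\label{proof:rigidity}

\begin{proof}
Let $X_0=\Theta_0+\spn\Sigma$ and $K_0=K(X_0)$. Each added dimension raises the transcendence degree by at most two. So $\delta(X_0)\le d+|\Sigma|$ by Lemma~\ref{lem:orbit}.

Let $U$ be the union of all exponential extensions of $X_0$. This union is directed. If $Y$ is such an extension, then every real number that is algebraic over $K(Y)$ lies in $U$. Hence $U$ is a field that is closed under $\exp$ and algebraically closed in $\R$. It therefore contains $\EE(\Sigma)$. It also contains every $\Theta_t$.

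For a space $X$ with $X_0\subseteq X\subseteq U$, define
\[
  \kappa(X)=\dim X/X_0-\td\big(K_0(e^X)/K_0\big).
\]
For two such spaces $X\subseteq Y$ we have
\begin{equation}\label{eq:kappa}
  \kappa(Y)-\kappa(X)=\dim Y/X-\td\big(K_0(e^Y)/K_0(e^X)\big)\ge0,
\end{equation}
with equality exactly if $Y$ is free over $(X,K_0(e^X))$. Every such $X$ lies in an exponential extension $Y$ of $X_0$. By the first claim of Lemma~\ref{lem:extension}(b) and by \eqref{eq:delta},
\begin{equation}\label{eq:kappa-bound}
  \kappa(X)\le\kappa(Y)=\delta(X_0)-\delta(Y)\le|\Sigma| .
\end{equation}

Call $t\ge1$ \emph{exceptional} if (a) or (b) fails for $t$. In that case there is a $\Sigma$-explicit state $p$ with $\mu(p)=W^{(t)}$ for which the conclusion of Lemma~\ref{lem:product} is false. Its coordinates $\psi$ lie in $U$.

We construct spaces $X_0\subseteq X_1\subseteq\dots\subseteq U$. As long as there is an exceptional $t$ for which $\theta^{(t)}$ is linearly independent modulo $X_l$, choose a corresponding state $p$ and put
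\[
  X_{l+1}=X_l+\spn(\theta^{(t)},\psi).
\]
Since $\psi_N=0$, we have $\dim X_{l+1}/X_l\le N-1+d$. The space $X_{l+1}$ is not free over $(X_l,K_0(e^{X_l}))$, for otherwise Lemma~\ref{lem:product} would apply to $p$. So $\kappa(X_{l+1})>\kappa(X_l)$ by \eqref{eq:kappa}. As $\kappa(X_0)=0$, the bound \eqref{eq:kappa-bound} forces the construction to stop at some $X_l$ with $l\le|\Sigma|$. Then
\[
  \dim X_l/\Theta_0\le|\Sigma|+|\Sigma|\,(N-1+d)=|\Sigma|\,(N+d).
\]
Because the construction has stopped, $X_l$ contains a nontrivial rational combination of the entries of $\theta^{(t)}$ for every exceptional $t$. By Lemma~\ref{lem:orbit}, these combinations are linearly independent modulo $\Theta_0$. Hence there are at most $|\Sigma|\,(N+d)$ exceptional indices.
\end{proof}

\end{document}
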